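\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
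\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Av}{Av}

\title{Sharp Sample Complexity of Multi-Antenna Dual-Blind Deconvolution via SoMAN Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A passive joint radar-communications receiver observes radar echoes on top of communications traffic, and knows neither the waveforms nor the channels. Jacome et al.\ proposed to solve this \emph{dual-blind deconvolution} problem for an antenna array by minimizing a sum of multivariate atomic norms (SoMAN). They stated a guarantee in terms of the total number of samples, with three logarithmic factors. We show that success is decided by a different quantity, the \emph{crowding number} $s$. This is the largest number of targets in one Doppler-angle cell or of paths in one angle cell. For separated scenes with arbitrary amplitudes and waveforms from $J$-dimensional random subspaces, order $Js$ subcarriers times a single logarithm suffice, for any number of emitters. No decoder does better in the worst case. For codes with independent unit-modulus entries and $J$ at least polylogarithmic, the last logarithm also disappears: order $Js$ subcarriers are necessary and sufficient for SoMAN on every separated scene.
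\end{abstract}

\section{Introduction}\label{sec:intro}

Radar and wireless systems increasingly occupy the same band, so a receiver that listens to one also hears the other. If the receiver is passive, or the channels change too quickly to be trained, it knows neither the transmitted signals nor the channels. Vargas et al.\ \cite{vargas} formulated the recovery of these unknowns as \emph{dual-blind deconvolution} (DBD). They approached it by minimizing a sum of multivariate atomic norms (SoMAN).

Jacome, Vargas, Mishra, Sadler and Arguello \cite{jacome} extended the method to a uniform linear array, which adds the direction of arrival (DoA) to the unknown delays and Doppler shifts. Their receiver samples $M$ subcarriers, $P$ pulses and $N_R$ antennas. There are $L$ targets and $Q$ paths, and the waveforms lie in known random subspaces of dimension $J$ and coherence $\mu$. For unit-modulus amplitudes, their main theorem asserts recovery with probability $1-\delta$ when
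\begin{equation}\label{eq:old}
MPN_R\ \ge\ C\mu J\max(L,Q)\,\log^2\!\Big(\frac{MPN_RJ}{\delta}\Big)\log\!\Big(\frac{MPN_RJ\max(L,Q)}{\delta}\Big).
\end{equation}
The version with several emitters is formulated in \cite{jacome} and studied in \cite{ntuple}.

The closest other guarantees concern one antenna. For one emitter, Chi \cite{chi} obtained a bound quadratic in $JL$. Yang, Tang and Wakin \cite{yang} reached $JL$ times three logarithms for random waveform coefficients. Chen et al.\ \cite{chen} allowed arbitrary coefficients, with four logarithms, using a Hankel lift. For the same lift with several emitters, Wang et al.\ \cite{wang} state a bound of $J$ times the total number of paths times one logarithm. Non-blind demixing is treated in \cite{lichi} and blind delay-Doppler estimation in \cite{suliman}.

These results do not say how much an array helps. In the model of \cite{jacome}, all antennas see the same random basis, and so do all radar pulses. The $MPN_R$ samples are therefore far from independent. In fact \eqref{eq:old} cannot be sufficient in general. It can be met by increasing $N_R$ alone, whereas for $M<J$ the radar basis has a kernel however many antennas there are.

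We replace $\max(L,Q)$ by the \emph{crowding number} $s$, the occupancy of the fullest resolution cell (Definition~\ref{def:crowd}). Local sparsity counts are familiar from sparsity in levels \cite{adcock} and from pilot-based, on-grid channel estimation for large arrays \cite{wunder}. Here the problem is blind, the parameters are continuous, and the program is given no information about the cells. Write $I$ for the number of emitters and $\Lambda=\log(IMPN_R/\delta)$. The contributions are as follows.

\noindent\textbf{1) Recovery governed by the fullest cell.} We prove that $M\ge C\mu Js\Lambda$ subcarriers give unique recovery of a separated scene. Amplitudes and waveforms are arbitrary. The numbers of targets, paths and emitters may all be far larger than $M$.

\noindent\textbf{2) No logarithmic factor for independent entries.} For such codes, $M\ge C\mu^2s(J+\Lambda^{24})$ suffices. We know of no earlier guarantee of order $Js$ for this model, even with one antenna and one emitter.

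\noindent\textbf{3) Matching converses.} With unit-modulus codes, SoMAN succeeds with probability at most $CM/(Js)$ on \emph{every} separated scene. For general codes and polynomially small $\delta$, the first bound is optimal among all decoders in the worst case, including its logarithm.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:soman} states the recovery theorem. Section~\ref{sec:converse} proves the converses, Section~\ref{sec:proof} proves the recovery theorem, and Section~\ref{sec:summary} discusses what remains open.

Vectors and arrays are bold, $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. Differences of delays, Doppler shifts and DoAs are measured modulo one. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{System Model}\label{sec:model}

\subsection{Overlaid multi-antenna receiver}
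Put $(N_1,N_2,N_3)=(M,P,N_R)$, with $M\ge2$. The subcarrier, pulse and antenna indices $n,p,m$ run in unit steps from $-(N_a-1)/2$ to $(N_a-1)/2$, for $a=1,2,3$ respectively. This centering only changes the phases of the unknown amplitudes.

The $I$ emitters consist of radars $i\in\cI_r$ and communications transmitters $i\in\cI_c$. DBD is the case of one of each. A radar has known \emph{code vectors} $\mathbf t_{i,n}\in\C^J$, and a transmitter has known code vectors $\mathbf d_{i,n,p}\in\C^J$. They are the conjugated rows of the basis matrices in \cite{jacome}. A target or a path with amplitude $\alpha$, delay $\tau$, Doppler shift $\nu$ and DoA $\beta$ contributes, respectively,
\[
\alpha\,\mathbf t_{i,n}^H\bu\; e^{-\jj2\pi(n\tau+p\nu+m\beta)}
\qquad\text{or}\qquad
\alpha\,\mathbf d_{i,n,p}^H\mathbf v_p\; e^{-\jj2\pi(n\tau+p\nu+m\beta)}
\]
to the sample $y_{n,p,m}$. Here $\bu$ encodes the radar waveform and $\mathbf v_p$ the $p$th message.

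\subsection{Lifted representation}
We regard a target as the point $z=(\tau,\nu,\beta)$ with coefficient $\bu_z=\alpha\bu\in\C^J$. We regard a path as the point $z=(\tau,\beta)$ with coefficient $\bu_z=(\alpha e^{-\jj2\pi p\nu}\mathbf v_p)_p\in\C^{PJ}$. Each emitter thus has a parameter torus $\cX_i$, and $\cX$ is their disjoint union. A coordinate with $N_a=1$ has no effect and is omitted. We write points as $x=(\tau,\eta)$, where $\eta=(\nu,\beta)$ for a radar and $\eta=\beta$ for a transmitter.

A \emph{scene} is a nonempty finite set $\cZ\subset\cX$, with $L$ targets and $Q$ paths in total, together with arbitrary nonzero coefficients $\bu_z$. Points of one emitter need not share a waveform, and an emitter may be silent.

An \emph{array} is a family $\bc=(\bc_{i,n,p,m})$ of vectors in $\C^J$. It defines a polynomial on $\cX$ by
\[
\bc(x)=\sum_n\bc_{i,n}(\eta)e^{\jj2\pi n\tau}\quad(x\in\cX_i),\qquad
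\bc_{i,n}(\eta)=
\begin{cases}
\sum_{p,m}\bc_{i,n,p,m}e^{\jj2\pi(p\nu+m\beta)},& i\in\cI_r,\\[2pt]
\big(\sum_{m}\bc_{i,n,p,m}e^{\jj2\pi m\beta}\big)_p,& i\in\cI_c.
\end{cases}
\]
An integer shift of $x$ at most changes the sign of $\bc(x)$. We fix a real representative of each $z\in\cZ$, and put $\|\bc\|_\infty=\sup_x\|\bc(x)\|$.

Let $\mathbf a(x,\bu)$ be the array satisfying $\langle\bc,\mathbf a(x,\bu)\rangle=\bu^H\bc(x)$ for all $\bc$. The observations are $\mathbf y=\cB\bX$, where
\begin{equation}\label{eq:X}
\bX=\sum_{z\in\cZ}\mathbf a(z,\bu_z),\qquad
[\cB\bX]_{n,p,m}=\sum_{i\in\cI_r}\mathbf t_{i,n}^H\bX_{i,n,p,m}+\sum_{i\in\cI_c}\mathbf d_{i,n,p}^H\bX_{i,n,p,m}.
\end{equation}

\section{Recovery via SoMAN Minimization}\label{sec:soman}

Let $\|\bX'\|_\cA$ be the minimum of $\sum_j\|\bu_j\|$ over all finite decompositions $\bX'=\sum_j\mathbf a(x_j,\bu_j)$. The minimum is attained by compactness and Carath\'eodory's theorem. This norm is the sum of the atomic norms of the emitters, and its dual norm is $\|\cdot\|_\infty$. The SoMAN program is
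\begin{equation}\label{eq:soman}
\text{minimize }\ \|\bX'\|_\cA\quad\text{subject to}\quad\cB\bX'=\mathbf y .
\end{equation}

\begin{remark}
The lifted communications matrix of \cite{jacome} has additional blocks that never enter the measurements. Deleting them maps the atoms of \cite{jacome} onto ours, so the two convex programs have the same value. Under Theorem~\ref{th:main} below, the true pair minimizes the program of \cite{jacome}, and every minimizer agrees with it on the remaining blocks. The deleted blocks cannot be determined in general, because a Doppler shift common to all paths can be absorbed into the messages.
\end{remark}

\subsection{Performance analysis}
Put $\hat\bu_z=\bu_z/\|\bu_z\|$. We use the usual form of dual certificate.

\begin{proposition}\label{prop:cert}
Suppose that the map $\mathbf q\mapsto((\cB^*\mathbf q)(z))_{z\in\cZ}$ is onto, and that some $\bc=\cB^*\mathbf q$ satisfies
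\begin{equation}\label{eq:cert}
\bc(z)=\hat\bu_z\quad(z\in\cZ),\qquad\|\bc(x)\|<1\quad(x\notin\cZ).
\end{equation}
Then $\bX$ is the unique minimizer of \eqref{eq:soman}, and \eqref{eq:X} is the only decomposition at distinct points that attains $\|\bX\|_\cA$.
\end{proposition}
\begin{proof}
Every feasible $\bX'$ satisfies
\[
\|\bX'\|_\cA\ge\operatorname{Re}\langle\bc,\bX'\rangle=\operatorname{Re}\langle\bc,\bX\rangle=\sum_z\|\bu_z\|\ge\|\bX\|_\cA .
\]
If $\bX'$ is a minimizer, \eqref{eq:cert} forces any optimal decomposition to have the form $\sum_z\mathbf a(z,\bu'_z)$. Choose $\mathbf q'$ with $(\cB^*\mathbf q')(z)=\bu'_z-\bu_z$ for all $z$. Then $0=\langle\mathbf q',\cB(\bX'-\bX)\rangle=\sum_z\|\bu'_z-\bu_z\|^2$.
\end{proof}

\begin{definition}[Isotropic, incoherent codes \cite{candesplan}]\label{def:codes}
The code vectors are independent, and each code vector $\mathbf b$ satisfies $\E\mathbf b=\mathbf 0$, $\E\mathbf b\mathbf b^H=\mathbf I_J$ and $\max_\ell|[\mathbf b]_\ell|^2\le\mu$.
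\end{definition}

The zero mean is implicit in \cite{jacome}, where the expected radar-communications cross terms are set to zero. Some such condition is needed: if $J=1$ and all codes equal one, a target cannot be told from a path.

\begin{definition}[Separation]
On each $\cX_i$ put $\dist(x,x')=\max_aN_a|x_a-x'_a|$, the maximum being over the coordinates of $\cX_i$. A scene is $\Delta$-separated if distinct points of the same emitter are at distance at least $\Delta$.
\end{definition}

Thus separation in one coordinate is enough, and points of different emitters may coincide.

\begin{definition}[Crowding number]\label{def:crowd}
Divide the Doppler axis into $P$ equal half-open intervals and the DoA axis into $N_R$ of them. Counting all emitters together, let $s_r$ be the largest number of targets in one Doppler-DoA cell and $s_c$ the largest number of paths in one DoA cell. The crowding number is $s=\max(s_r,s_c)$.
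\end{definition}

By the pigeonhole principle,
\begin{equation}\label{eq:range}
\max\Big(1,\frac{L}{PN_R},\frac{Q}{N_R}\Big)\le s\le\max(L,Q).
\end{equation}

\begin{theorem}\label{th:main}
There are absolute constants $\Delta\ge2$ and $C_0$ with the following property. Fix a $\Delta$-separated scene with crowding number $s$, let $0<\delta<1$, and put $\Lambda=\log(IMPN_R/\delta)$. Draw the codes as in Definition~\ref{def:codes}. Suppose that either
\begin{enumerate}
\item[(a)] $M\ge C_0\,\mu Js\Lambda$, or
\item[(b)] each code vector has independent entries and $M\ge C_0\,\mu^2s\,(J+\Lambda^{24})$.
\end{enumerate}
Then, with probability at least $1-\delta$, $\bX$ is the unique minimizer of \eqref{eq:soman}, and its optimal decomposition returns all points $z$ and coefficients $\bu_z$.
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

\begin{remark}
The proof in \cite{jacome} imposes separation in each coordinate individually. If the DoAs within each of the two channels are $1/N_R$ apart, then $s=1$. Condition (a) becomes $M\ge C_0\mu J\Lambda$, with no dependence on $L$ or $Q$.
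\end{remark}

\section{Necessary Number of Subcarriers}\label{sec:converse}

\begin{theorem}\label{th:converse}
Let $\Delta$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] Suppose the codes satisfy Definition~\ref{def:codes} and every code vector has $\|\mathbf b\|^2\ge\vartheta J$, where $\vartheta>0$. For every $\Delta$-separated scene, $\bX$ minimizes \eqref{eq:soman} with probability at most $CM/(\vartheta Js)$.
\item[(b)] Let $\mu\ge1$, $\mu J\ge2$ and $1\le s\le M/\Delta$, with $P,N_R$ arbitrary. There are a code distribution as in Definition~\ref{def:codes} and two $\Delta$-separated DBD scenes, with unit-modulus amplitudes and crowding number $s$, such that every decoder of $\bX$ fails on one of them with probability at least $\frac12\,16^{-M/(\mu Js)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:peak} below is deterministic and has no condition on $M$. It gives an array of dual norm one that equals $\hat\bu_z$ at every $z$, so $\|\bX\|_\cA=\sum_z\|\bu_z\|$. If $\bX$ is a minimizer, convex duality therefore provides $\bc=\cB^*\mathbf q$ with $\|\bc\|_\infty\le1$ and $\bc(z)=\hat\bu_z$ on $\cZ$.

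Suppose $s=s_r$. Cut each side of the fullest cell into $13$ equal parts. One piece contains a set $\cZ_0$ of at least $s/169$ targets. Fix $\eta=(\nu,\beta)$ in that piece. Neither $\cZ_0$ nor $\eta$ depends on the codes. Bernstein's inequality, which follows from \eqref{eq:riesz} below, gives
\[
\|\bc(\tau_z,\eta)-\hat\bu_z\|\le2\pi/13<1/2\qquad(z\in\cZ_0),
\]
where $\bc$ is evaluated on the torus containing $z$.

Put $q_n=\sum_{p,m}q_{n,p,m}e^{\jj2\pi(p\nu+m\beta)}$, so that $\bc_{i,n}(\eta)=\mathbf t_{i,n}q_n$. Parseval's identity in $\tau$, for any one radar, gives $\vartheta J\sum_n|q_n|^2\le1$. Define
\[
\mathbf h_{i,n}=\sum_{z\in\cZ_0\cap\cX_i}\hat\bu_ze^{-\jj2\pi n\tau_z},\qquad
\Gamma=\sum_n\Big|\sum_i\mathbf h_{i,n}^H\mathbf t_{i,n}\Big|^2 .
\]
Then
\[
\frac{|\cZ_0|}2\le\operatorname{Re}\sum_{z\in\cZ_0}\hat\bu_z^H\bc(\tau_z,\eta)
=\operatorname{Re}\sum_nq_n\sum_i\mathbf h_{i,n}^H\mathbf t_{i,n}\le\Big(\frac{\Gamma}{\vartheta J}\Big)^{1/2}.
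\]

Targets of one radar in $\cZ_0$ have delays at least $1/M$ apart. For such delays, the large sieve inequality \cite{mv} states that $\sum_n|\sum_zw_ze^{-\jj2\pi n\tau_z}|^2\le2M\sum_z|w_z|^2$. Hence $\E\Gamma=\sum_{i,n}\|\mathbf h_{i,n}\|^2\le2M|\cZ_0|$. Markov's inequality bounds the probability in question by $8M/(\vartheta J|\cZ_0|)$.

If $s=s_c$, the same argument applies with the index $n$ replaced by $(n,p)$. One uses $q_{n,p}=\sum_mq_{n,p,m}e^{\jj2\pi m\beta}$, the codes $\mathbf d_{i,n,p}$, and the $p$th block of $\mathbf h_{i,n}$.

(b) Let each code vector be $\sqrt\mu\,\chi\,\bm\phi$. Here $\bm\phi$ is a uniformly random column of the $J\times J$ Fourier matrix with unit-modulus entries. Independently, $\chi$ equals $1$ and $-1$ with probability $1/(2\mu)$ each, and is zero otherwise. These codes satisfy Definition~\ref{def:codes}. If $\bu$ is the normalized first column, then $\mathbf t_{i,n}^H\bu\ne0$ with probability $1/(\mu J)$.

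Let $n_0$ be the first subcarrier index. Place $s$ targets at a common $(\nu,\beta)$, with delays $l/s$ and amplitudes $e^{\jj2\pi n_0l/s}$ for $0\le l<s$, and add one path. The radar channel vanishes unless $s$ divides $n-n_0$, which leaves at most $2M/s$ subcarriers. The whole radar echo therefore vanishes with probability at least
\[
\Big(1-\frac1{\mu J}\Big)^{2M/s}\ge16^{-M/(\mu Js)}.
\]
On that event the scenes with waveforms $\bu$ and $-\bu$ give the same data.
\end{proof}

By part (b), any decoder with worst-case failure probability $\delta$ needs $M\ge c\mu Js\log(1/(2\delta))$. This matches Theorem~\ref{th:main}(a) when $\delta\le1/(IMPN_R)$. Part (a) and Theorem~\ref{th:main}(b) locate the threshold scene by scene.

\begin{corollary}\label{cor:sharp}
Let the code entries be independent, centered and of unit modulus, as for random BPSK or QPSK codes, and let $J\ge\Lambda^{24}$. For every $\Delta$-separated scene, SoMAN succeeds with probability at least $1-\delta$ if $M\ge CJs$, and with probability at most $1/100$ if $M\le cJs$.
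\end{corollary}

For an evenly spread scene, $s$ is of the order of the lower bound in \eqref{eq:range}. The threshold in total samples is then $MPN_R\asymp J\max(L,PQ,PN_R)$. When $L$ is the largest term, this is \eqref{eq:old} with all three logarithms removed. The other two terms are absent from \eqref{eq:old}, and Theorem~\ref{th:converse}(a) shows that they are necessary.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We start from a deterministic kernel interpolant, as in \cite{cfg,tang}, and move it into the range of $\cB^*$ by a series of corrections. Each correction avoids the subcarriers that produced the error being corrected. The series is therefore a sum over self-avoiding walks, a device known from other settings \cite{massoulie}. We take lower moments for longer walks, as Cand\`es, Romberg and Tao \cite{crt} do for a Neumann series. The count in case (b) follows the style of F\"uredi and Koml\'os \cite{fk}.

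Put $\rho=s/M$ and $K=\lceil C_1\Lambda\rceil$. The constants are chosen in the order $\Delta$, $C_1$, $C_0$. In both cases of the theorem, $K\rho$ is as small as we wish once $C_0$ is large. We use three standard facts.

\emph{Riesz's formula} \cite[Chapter 11]{boas}. A trigonometric sum $F$ with frequencies in $[-N/2,N/2]$ satisfies
\begin{equation}\label{eq:riesz}
F'(t)=\frac{4N}{\pi}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,F\Big(t+\frac{2l+1}{2N}\Big).
\end{equation}
The absolute values of the weights sum to $\pi N$.

\emph{Hypercontractivity} \cite[Theorem 9.21]{odonnell}. For independent random signs $\varepsilon_\lambda$, fixed vectors $\mathbf w_S$ and an integer $r\ge1$,
\begin{equation}\label{eq:bonami}
\E\Big\|\sum_{|S|=k}\mathbf w_S\prod_{\lambda\in S}\varepsilon_\lambda\Big\|^{2r}\le(2r-1)^{rk}\Big(\sum_S\|\mathbf w_S\|^2\Big)^r .
\end{equation}
The vector case follows from the scalar case by Minkowski's inequality.

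\emph{Generalized H\"older inequality} \cite{finner}. Let $F_w\ge0$ be functions of finitely many discrete variables, with each variable occurring in at least $t$ of them. Then
\begin{equation}\label{eq:finner}
\sum\prod_wF_w\le\prod_w\Big(\sum F_w^t\Big)^{1/t},
\end{equation}
where each sum on the right is over the variables of $F_w$. This follows by applying H\"older's inequality to one variable at a time, since $\ell_t$ norms decrease in $t$.

\subsection{Deterministic interpolation}
For $N\ge2$, write $N-1=6N'+N''$ with $0\le N''\le5$, and set
\[
\kappa_N(t)=\Big(\frac{\sin\pi(N'+1)t}{(N'+1)\sin\pi t}\Big)^6\cos^{N''}(\pi t).
\]
This function is even, equals one at zero, and has frequencies $-(N-1)/2,\dots,(N-1)/2$. The usual Dirichlet kernel estimates, and the cosine factor when $N'=0$, give
\begin{equation}\label{eq:kernel}
|\kappa_N^{(l)}(t)|\le\frac{CN^l}{(1+N|t|)^6}\quad(0\le l\le3),\qquad|\kappa_N(t)|\le1-c\min(1,N^2t^2)
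\end{equation}
for $|t|\le\frac12$. In particular $-\kappa_N''(0)\ge cN^2$.

On each torus put $\kappa(x)=\prod_a\kappa_{N_a}(x_a)$ and $\omega(x)=\prod_a(1+N_a|x_a|)^{-6}$. Let $\omega^\perp(\eta)$ be the latter product without its delay factor. Then $\int_0^1\omega(\tau,\eta)\,d\tau\le C\omega^\perp(\eta)/M$, and
\begin{equation}\label{eq:packing}
\sum_{\substack{z\in\cZ\cap\cX_i\\ \dist(x,z)\ge\Delta/2}}\omega(x-z)\le C\Delta^{-6},\qquad
\sum_z\omega^\perp(\eta-\eta_z)\le Cs .
\end{equation}
The first bound holds because a ball of radius $2^l\Delta$ contains at most $C8^l$ points of one emitter. The second sum is over all targets or over all paths, and is bounded cell by cell.

Let $\partial_0$ be the identity and $\partial_a=N_a^{-1}\partial/\partial x_a$ for $a\ge1$. Put $\psi_0=\kappa$ and $\psi_a=\partial_a\kappa/\partial_a^2\kappa(0)$. By evenness, $\partial_{a'}\psi_a(0)$ equals one if $a=a'$ and zero otherwise. Define the jet map $\cJ$ and the synthesis map $\cS$ by
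\[
(\cJ\bc)_z=(\partial_a\bc(z))_{a\ge0},\qquad
(\cS\bg)(x)=\sum_{z\in\cZ\cap\cX_i}\sum_{a\ge0}\bg_{z,a}\,\psi_a(x-z)\quad(x\in\cX_i).
\]
For a set $A$ of subcarriers, let $\Pi_A$ keep the entries of an array with $n\in A$ and erase the others. Put
\[
\cH_A=\cJ(\Id-\Pi_A)\cS .
\]
The diagonal blocks of $\cH_\emptyset$ are identities. By \eqref{eq:kernel} and \eqref{eq:packing}, $\cH_\emptyset-\Id$ has operator norm at most $C\Delta^{-6}\le\frac12$ for the norm $\max_z\|\bg_z\|$. Let $\bxi^\star$ be the jet with value $\hat\bu_z$ and zero gradient at each $z$, and put $\bc^\star=\cS\cH_\emptyset^{-1}\bxi^\star$.

\begin{lemma}\label{lem:peak}
There is an absolute $\epsilon_0\in(0,1)$ such that, for $\Delta$ large enough, every array with $\cJ\bc=\bxi^\star$ and $\|\bc-\bc^\star\|_\infty\le\epsilon_0$ satisfies \eqref{eq:cert}.
\end{lemma}
\begin{proof}
On the torus of a silent emitter, $\bc^\star=0$ and the claim is clear. Otherwise let $z$ be a point of $\cZ$ nearest to $x$, and put $\mathbf h=\bc-\hat\bu_z\kappa(\cdot-z)$.

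Each block of $\cH_\emptyset^{-1}\bxi^\star-\bxi^\star$ has norm at most $C\Delta^{-6}$. By \eqref{eq:riesz}, \eqref{eq:kernel} and \eqref{eq:packing}, $\mathbf h$ and its normalized derivatives up to order two are at most $C(\Delta^{-6}+\epsilon_0)$ wherever the other points of the emitter are at distance at least $\Delta/2$. This region contains $x$ and the unit ball around $z$.

Since $\mathbf h$ and its gradient vanish at $z$, Taylor's formula gives
\[
\|\mathbf h(x)\|\le C(\Delta^{-6}+\epsilon_0)\min(1,\dist(x,z)^2).
\]
Now use $\|\bc(x)\|\le|\kappa(x-z)|+\|\mathbf h(x)\|$ and the second bound in \eqref{eq:kernel}.
\end{proof}

To keep $L$ and $Q$ out of the estimates, we bound local quantities by averages. The symbol $\Av$ denotes integration against a nonnegative measure of mass at most one on $\cX$ or $\cZ$. The measure may depend on the dimensions, on $K$, on the scene, and on the point where the left side is evaluated. \emph{It never depends on $n$, on $A$, on the codes, or on the array or jet being estimated.} Such inequalities can therefore be summed, composed and integrated.

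\begin{lemma}\label{lem:puncture}
If $|A|\le K$, then $\cH_A$ is invertible. The operator $\cR_A=(\Id-\Pi_A)\cS\cH_A^{-1}\cJ$ satisfies $\cJ\cR_A=\cJ$, and every array satisfies
\[
\|(\cH_A^{-1}\cJ\bc)_z\|^2\le C\Av\|\bc(\cdot)\|^2,\qquad\|(\cR_A\bc)(x)\|^2\le C\Av\|\bc(\cdot)\|^2 .
\]
\end{lemma}
\begin{proof}
Each Fourier coefficient in $\tau$ of $\partial_{a'}\psi_a(\tau,\eta)$ is at most $C\omega^\perp(\eta)/M$. For points of the same emitter, the $(z,z')$ block of $\Id-\cH_A$ therefore has norm at most
\[
G_{zz'}=C\omega(z-z')\mathbf 1_{z\ne z'}+\frac{CK}M\,\omega^\perp(\eta_z-\eta_{z'}).
\]
All other blocks vanish, and we put $G_{zz'}=0$ for them. The matrix $\mathbf G$ does not depend on $A$, and its row sums are at most $C\Delta^{-6}+CK\rho\le\frac12$. By the Neumann series, $\cH_A^{-1}$ exists and its block norms are dominated by the entries of $(\mathbf I-\mathbf G)^{-1}$, whose row sums are at most two.

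Formula \eqref{eq:riesz} gives $\|(\cJ\bc)_z\|^2\le C\Av\|\bc(\cdot)\|^2$, so the first bound follows by Cauchy--Schwarz. The second follows in the same way from
\[
\|((\Id-\Pi_A)\cS\bg)(x)\|\le C\sum_{z\in\cZ\cap\cX_i}\Big(\omega(x-z)+\frac KM\omega^\perp(\eta-\eta_z)\Big)\|\bg_z\|,
\]
because these weights have bounded sum. The identity $\cJ\cR_A=\cJ$ holds by definition.
\end{proof}

The next lemma is where crowding takes the place of total sparsity. We abbreviate $\Av\|\bg\|^2$ for an average of $z\mapsto\|\bg_z\|^2$.

\begin{lemma}\label{lem:crowd}
Let $\bc=\cS\bg$, and let $\cI$ be $\cI_r$ or $\cI_c$. For all $n$ and $\eta$,
\[
\Big(\sum_{i\in\cI}\|\bc_{i,n}(\eta)\|\Big)^2\le C\rho^2\Av\|\bg\|^2,\qquad
\sum_{n'}\sum_{i\in\cI}\|\bc_{i,n'}(\eta)\|^2\le C\rho\Av\|\bg\|^2 .
\]
\end{lemma}
\begin{proof}
On $\cX_i$ we have $\|\bc(x)\|\le C\sum_z\omega(x-z)\|\bg_z\|$, and hence $\|\bc(x)\|^2\le C\sum_z\omega(x-z)\|\bg_z\|^2$, with sums over $\cZ\cap\cX_i$. Integrate both inequalities in $\tau$, use Parseval's identity in the second, and sum over $i\in\cI$. This gives
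\[
\sum_i\|\bc_{i,n}(\eta)\|\le\frac CM\sum_z\omega^\perp(\eta-\eta_z)\|\bg_z\|,\qquad
\sum_{n',i}\|\bc_{i,n'}(\eta)\|^2\le\frac CM\sum_z\omega^\perp(\eta-\eta_z)\|\bg_z\|^2 .
\]
The weights $\omega^\perp(\eta-\eta_z)$ sum to at most $Cs$ by \eqref{eq:packing}. Apply Cauchy--Schwarz to the first inequality.
\end{proof}

\subsection{The self-avoiding series}
Put $\cE=\cB^*\cB-\Id$ and $\cE_n=\cE\Pi_{\{n\}}$. The operators $\cE_n$ are independent and centered. Fix a jet $\bxi$ with $\max_z\|\bxi_z\|\le1$.

A \emph{word} $\pi$ is a sequence of at most $K$ distinct subcarriers, and $A(\pi)$ is the set of these subcarriers. Define recursively
\begin{equation}\label{eq:rec}
\begin{aligned}
\bg_\emptyset&=\cH_\emptyset^{-1}\bxi,&\qquad
\bg_{\pi n}&=-\cH_{A(\pi n)}^{-1}\cJ\cE_n\cS\bg_\pi,\\
\bc_\pi&=(\Id-\Pi_{A(\pi)})\cS\bg_\pi,&
\mathbf f_{\pi n}&=(\Id-\cR_{A(\pi n)})\cE_n\cS\bg_\pi .
\end{aligned}
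\end{equation}
Let $\bc^{(k)}$ and $\mathbf f^{(k)}$ be the sums over words of length $k$.

The array $\cE_n\bc_\pi$ vanishes if $n\in A(\pi)$, and equals $\cE_n\cS\bg_\pi=\mathbf f_{\pi n}-\bc_{\pi n}$ otherwise. Hence $\cE\bc^{(k-1)}=\mathbf f^{(k)}-\bc^{(k)}$. Summing over $k$ gives
\begin{equation}\label{eq:telescope}
\mathcal M\bxi:=\cB^*\cB\sum_{k=0}^{K-1}\bc^{(k)}=\bc^{(0)}+\sum_{k=1}^K\mathbf f^{(k)}-\bc^{(K)},\qquad\cJ\mathbf f^{(k)}=0 .
\end{equation}
The map $\mathcal M$ is linear and takes values in the range of $\cB^*$.

\begin{lemma}\label{lem:moment}
Fix $\theta\in(0,1)$, and let $C_0$ be large enough in terms of $\theta$ and $C_1$. Let $\bY$ be $\mathbf f^{(k)}(x)$ or $\bc^{(k)}(x)$, where $1\le k\le K$ and $x\in\cX$. In either case of Theorem~\ref{th:main},
\[
\E\|\bY\|^{2r}\le\theta^{2rk}\qquad\text{for all integers $r\ge1$ with $rk\le2K$.}
\]
\end{lemma}

We prepare for the proof by refining the words. Consider any family of linear operators $\cE_\lambda$ on arrays, indexed by \emph{letters} $\lambda$, each attached to a subcarrier $n(\lambda)$. The recursion \eqref{eq:rec} makes sense for words of letters with distinct subcarriers. It produces terms $\bY_\pi$ that are linear in each of their $k$ operators. If $\cE_n=\sum_{n(\lambda)=n}\cE_\lambda$, then $\bY=\sum_{|\pi|=k}\bY_\pi$.

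\begin{lemma}\label{lem:words}
Suppose the families $\{\cE_\lambda:n(\lambda)=n\}$ are independent for different $n$. Suppose also that, for all $n$, $x$ and deterministic $\bg$,
\begin{equation}\label{eq:AB}
\sum_{n(\lambda)=n}\|(\cE_\lambda\cS\bg)(x)\|^2\le CR^2\Av\|\bg\|^2\ \text{ surely},\qquad
\sum_\lambda\E\|(\cE_\lambda\cS\bg)(x)\|^2\le CR\Av\|\bg\|^2 .
\end{equation}
\begin{enumerate}
\item[(i)] If $rkR\le2$, then $V=\sum_{|\pi|=k}\|\bY_\pi\|^2$ satisfies $\E V^r\le(CR)^{rk}$.
\item[(ii)] If the operators are deterministic, the sum of $\|\bY_\pi\|^2$ over words with prescribed subcarriers at $h$ given positions is at most $C^kR^{k+h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:puncture}, each of $\|\bg_{\pi\lambda,z}\|^2$, $\|\bc_{\pi\lambda}(x)\|^2$ and $\|\mathbf f_{\pi\lambda}(x)\|^2$ is at most $C\Av\|(\cE_\lambda\cS\bg_\pi)(\cdot)\|^2$. The measure does not depend on $\pi$ or $\lambda$. Also $\max_z\|\bg_{\emptyset,z}\|^2\le4$.

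For (ii), follow the quantity $\max_z\sum_\pi\|\bg_{\pi,z}\|^2$, where $\pi$ runs over the permitted prefixes of a given length. By \eqref{eq:AB}, appending a letter multiplies it by at most $CR^2$ at a prescribed position and by at most $CR$ elsewhere. The last step, which produces $\bY_\pi$, obeys the same bounds.

For (i), fix a set $U$ of at most $rk$ subcarriers, and let $\E_U$ denote expectation conditional on the operators attached to $U$. Follow $\max_z\sum_\pi\E_U\|\bg_{\pi,z}\|^2$. Letters attached to $U$ contribute a factor at most $C|U|R^2$, by the sure bound. Letters attached to subcarriers outside $U\cup A(\pi)$ are independent of $\bg_\pi$ and of the conditioning, and contribute at most $CR$. Thus
\[
\E_UV\le\big(C(R+|U|R^2)\big)^k\le(CR)^k .
\]
Expand $r-1$ of the factors in $V^r$ into words $\pi_1,\dots,\pi_{r-1}$. Apply this bound to the last factor with $U=\bigcup_jA(\pi_j)$. This gives $\E V^r\le(CR)^k\,\E V^{r-1}$, and (i) follows by induction.
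\end{proof}

\subsection{Proof of Lemma \ref{lem:moment} in case (a)}
Split $\cE_n=\cE_{n,*}+\sum_p\cE_{n,p}$. Here $\cE_{n,*}$ consists of the radar-to-radar blocks, and $\cE_{n,p}$ consists of all remaining blocks at pulse $p$. We first verify \eqref{eq:AB} with $R=\mu J\rho$.

For $\bc=\cS\bg$, put
\[
\Phi_n(\nu,\beta)=\sum_{i\in\cI_r}\mathbf t_{i,n}^H\bc_{i,n}(\nu,\beta)=\sum_p\Phi_{n,p}(\beta)e^{\jj2\pi p\nu},\qquad
\Psi_{n,p}(\beta)=\sum_{i\in\cI_c}\mathbf d_{i,n,p}^H[\bc_{i,n}(\beta)]_p .
\]
At a point $x$ of radar $i$,
\[
\|(\cE_{n,*}\bc)(x)\|=\|\mathbf t_{i,n}\Phi_n-\bc_{i,n}\|,\qquad\|(\cE_{n,p}\bc)(x)\|=\|\mathbf t_{i,n}\Psi_{n,p}\| .
\]
At a point $x$ of transmitter $i$, we have $(\cE_{n,*}\bc)(x)=0$ and
\[
\|(\cE_{n,p}\bc)(x)\|=\|\mathbf d_{i,n,p}(\Phi_{n,p}+\Psi_{n,p})-[\bc_{i,n}]_p\| .
\]
Every code vector has squared norm at most $\mu J$. Minkowski's inequality and Definition~\ref{def:codes} give
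\[
\begin{aligned}
|\Phi_n|^2&\le\mu J\Big(\sum_{\cI_r}\|\bc_{i,n}\|\Big)^2,&\qquad\E|\Phi_n|^2&=\sum_{\cI_r}\|\bc_{i,n}\|^2,\\
\sum_p|\Psi_{n,p}|^2&\le\mu J\Big(\sum_{\cI_c}\|\bc_{i,n}\|\Big)^2,&\E\sum_p|\Psi_{n,p}|^2&=\sum_{\cI_c}\|\bc_{i,n}\|^2 .
\end{aligned}
\]
Moreover $\sum_p|\Phi_{n,p}|^2=\int_0^1|\Phi_n|^2\,d\nu$. Lemma~\ref{lem:crowd} now yields \eqref{eq:AB}.

Next we symmetrize twice. Given the radar codes, the operators $\cE_{n,p}$ are independent and centered. Subtract from each its counterpart built from the same radar codes and fresh communications codes. Then subtract an independent copy of the entire resulting family, including the $\cE_{n,*}$.

Each $\bY_\pi$ is multilinear in operators attached to distinct subcarriers. Averaging over the new variables therefore undoes each step, and by Jensen's inequality neither step decreases $\E\|\bY\|^{2r}$. Each new operator is a signed sum of at most four copies of the old one, so \eqref{eq:AB} persists.

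The law of the new family is invariant under changing the sign of one letter $(n,p)$. It is also invariant under changing the signs of all letters attached to one subcarrier. These changes generate all sign patterns, so we may insert independent signs $\varepsilon_\lambda$.

Group the words by their sets of letters. Each group has at most $k!$ words. By \eqref{eq:bonami}, Cauchy--Schwarz and Lemma~\ref{lem:words}(i),
\[
\E\|\bY\|^{2r}\le(2r)^{rk}(k!)^r\,\E V^r\le(CrkR)^{rk}\le(CK\mu J\rho)^{rk}.
\]
Condition (a) ensures both $KR\le1$ and $CK\mu J\rho\le\theta^2$. \qed

\subsection{Proof of Lemma \ref{lem:moment} in case (b)}
The preceding argument loses a factor $(rk)^{rk}$, which is the source of the logarithm. With independent entries we avoid it by counting the terms of the moment directly.

\subsubsection{Separating the codes from the geometry}
A \emph{port} $\iota$ is either a radar $i$, or a pair $(i,p)$ of a transmitter and a pulse. It has one code vector $\mathbf b_{n,\iota}$ on each subcarrier. Let $\mathcal T_{n,\iota,\iota'}$ copy the vectors of port $\iota'$ on subcarrier $n$ into port $\iota$, for all antennas and all pulses common to both ports, and set everything else to zero. Then
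\[
\cE_n=\sum_{\iota,\iota'}\big(\mathbf b_{n,\iota}\mathbf b_{n,\iota'}^H-\mathbf 1_{\iota=\iota'}\mathbf I_J\big)\,\mathcal T_{n,\iota,\iota'} .
\]
At a radar point,
\[
\sum_{\iota,\iota'}\|(\mathcal T_{n,\iota,\iota'}\bc)(x)\|^2=\sum_{\cI_r}\|\bc_{i,n}(\nu,\beta)\|^2+\sum_{\cI_c}\|\bc_{i,n}(\beta)\|^2 .
\]
At a communications point the same holds with the first term integrated over $\nu$. By Lemma~\ref{lem:crowd}, the deterministic letters $\mathcal T_{n,\iota,\iota'}$ satisfy \eqref{eq:AB} with $R=\rho$.

An \emph{entry} is a pair $e=(\iota,\ell)$ with $1\le\ell\le J$, and we write $b_{n,e}=[\mathbf b_{n,\iota}]_\ell$. The maps $\cS$, $\cJ$, $\Pi_A$ and $\cH_A^{-1}$ preserve ports and act as scalars on $\C^J$. The coordinates of $\bY$ are therefore
\begin{equation}\label{eq:expand}
[\bY]_{e_k}=\sum_{\substack{n_1,\dots,n_k\\ \text{distinct}}}\ \sum_{e_0,\dots,e_{k-1}}W\prod_{j=1}^k\Big(b_{n_j,e_j}\overline{b_{n_j,e_{j-1}}}-\mathbf 1_{e_j=e_{j-1}}\Big).
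\end{equation}
Here $e_j=(\iota_j,\ell_j)$, and $W$ is coordinate $(\iota_k,\ell_0)$ of the term $\bY_\pi$ built from the letters $\mathcal T_{n_j,\iota_j,\iota_{j-1}}$.

Thus $W$ is a deterministic function of the $n_j$, the $\iota_j$ and $\ell_0$. It does not depend on $\ell_1,\dots,\ell_k$. We set $W=0$ when two of the $n_j$ coincide. If $h$ of the $n_j$ are fixed and all other arguments of $W$ are summed, Lemma~\ref{lem:words}(ii) gives
\begin{equation}\label{eq:W}
\sum|W|^2\le C^k\rho^{k+h}.
\end{equation}

\subsubsection{Patterns}
Expand $\|\bY\|^{2r}$ using \eqref{eq:expand}. A term consists of $2r$ words. Each word has $k$ \emph{positions}, labeled $n_1,\dots,n_k$, and $k+1$ \emph{links}, labeled $e_0,\dots,e_k$. Position $j$ is adjacent to links $j-1$ and $j$. Link $0$ is \emph{initial} and link $k$ is \emph{terminal}. The words form $r$ couples, and the two terminal links of a couple have the same label.

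A position together with an adjacent link is a \emph{slot}, which carries the random variable $b_{n,e}$. The expectation of the random factor of a term has modulus at most $(2\mu)^{2rk}$. It vanishes unless
\begin{equation}\label{eq:star}
\text{the variable of every slot is also carried by a slot of another word.}
\end{equation}
Indeed, a word uses each subcarrier at most once, and each factor in \eqref{eq:expand} has mean zero in each variable that it contains. We keep only terms satisfying \eqref{eq:star}.

The \emph{pattern} of a term consists of two partitions: that of the positions into \emph{blocks} of equal subcarrier, and that of the slots by variable. Every block has at least two positions, all in different words. A position is \emph{light} if its block has exactly two positions, which we call partners. Otherwise it is \emph{heavy}.

Join two links if they are the terminal links of a couple, or if they have slots with the same variable. Call the connected components \emph{classes}. The entry is constant on each class, and each class meets at least two words. A class is \emph{regular} if it consists of exactly two links, neither of them initial.

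Let $h$ be the number of heavy positions, and $g$ the number of non-initial links outside regular classes. Both are at most $2rk$.

\subsubsection{The weight of one pattern}
We claim that the sum of $\prod_{w=1}^{2r}|W_w|$ over the terms of one pattern is at most
\begin{equation}\label{eq:weight}
(C\rho)^{rk}\,\rho^{h/6}\,J^{\,rk-g/6}.
\end{equation}
Enlarge the sum to all labelings that are constant on blocks and classes. Fix the heavy subcarriers and apply \eqref{eq:finner} with $t=2$ to the other variables.

Each light subcarrier, and the port of each class, occurs in at least two factors $|W_w|$. The index $\ell$ of a class occurs in as many factors as the class has initial links. If that number is less than two, we add constant factors to make up the shortfall, each at a cost $\sqrt J$.

There are $(2rk-g)/2$ regular classes, each costing $J$. Any other class, with $\sigma$ non-initial links, costs at most $J^{\sigma/3}$:
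\begin{itemize}
\item With two or more initial links, it costs one.
\item With no initial link, it has $\sigma\ge3$ and costs $J$.
\item With one initial link, it costs $\sqrt J$, and $\sigma\ge2$. To see this, note that $\sigma\ge1$ by \eqref{eq:star}. A sole non-initial link could not be terminal, since terminal links come in pairs. It would thus carry two different variables, and the initial link could match only one.
\end{itemize}
The total cost is at most $J^{rk-g/6}$.

Identifying two arguments of one $W_w$ only decreases its sum of squares. We are left with $\prod_w\sqrt{V_w}$, where $V_w$ is the sum of $|W_w|^2$ with its $h_w$ heavy subcarriers fixed. By \eqref{eq:W}, $\max V_w\le C^k\rho^{k+h_w}$ and $\sum V_w\le C^k\rho^k$. Each heavy subcarrier occurs in at least three words, so \eqref{eq:finner} with $t=3$ gives
\[
\sum\prod_w\sqrt{V_w}\le\prod_w(\max V_w)^{1/6}\Big(\sum V_w\Big)^{1/3}\le(C\rho)^{rk}\rho^{h/6}.
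\]
This proves \eqref{eq:weight}.

\subsubsection{The number of patterns}
We claim that at most $C^{rk}(rk)^{g+4h}$ patterns have given values of $g$ and $h$.

There are at most $C^{rk}$ ways to mark the heavy positions and the $g$ exceptional links. The heavy blocks and the partitions of their slots can be chosen in at most $(2rk)^h(4rk)^{2h}$ ways.

Next specify the partners of the light positions, going through each word in the order $j=k,\dots,1$. Suppose position $j$ is light and link $j$ lies in a regular class. By \eqref{eq:star}, the partner of position $j$ is adjacent to the other link of that class. If $j=k$, that link is the coupled terminal link, so the partner is determined. If $j<k$ and position $j+1$ is light, the partner of position $j+1$ is adjacent to that same link. The two partners are then neighbors in one word, which leaves two choices.

At most $g+h$ light positions are not covered by these cases, and each has at most $2rk$ choices. Finally, the four slots of a light block can be partitioned in at most $15$ ways. Since $g,h\le2rk$, the claim follows.

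Put $J'=J+K^{24}$. Condition (b) gives $\rho\le1/J'$, so
\[
\rho^{h/6}J^{rk-g/6}\le(J')^{rk-(g+h)/6}\le(J')^{rk}K^{-4(g+h)}.
\]
Using $rk\le2K$ and summing \eqref{eq:weight} over all patterns, we obtain
\[
\E\|\bY\|^{2r}\le(C\mu^2J'\rho)^{rk}\sum_{g,h\le2rk}(2K)^{g+4h}K^{-4(g+h)}\le(C\mu^2J'\rho)^{rk}.
\]
Condition (b) makes $C\mu^2J'\rho\le\theta^2$. \qed

\subsection{Completing the certificate}
Put $\epsilon=\epsilon_0/7$. Apply Lemma~\ref{lem:moment} with $\theta=\epsilon/2$ and $r=\lceil K/k\rceil$. Then $K\le rk\le2K$, and Markov's inequality gives
\[
\mathbb P\{\|\bY\|>\epsilon^k\}\le4^{-K}.
\]

By \eqref{eq:riesz}, there is a grid of at most $CIMPN_R$ points of $\cX$ on which the maximum of $\|\bc(x)\|$ is at least $\|\bc\|_\infty/2$, for every array. The space of jets has dimension
\[
D\le4J(L+PQ)\le8JsPN_R\le8MPN_R .
\]
Take a union bound over the grid, over $k\le K$, and over the $D+1$ jets consisting of $\bxi^\star$ and the standard basis. For $C_1$ large, with probability at least $1-\delta$ all these jets satisfy
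\[
\|\mathbf f^{(k)}\|_\infty\le2\epsilon^k\quad(1\le k\le K),\qquad\|\bc^{(K)}\|_\infty\le2\epsilon^K .
\]
We work on this event. By \eqref{eq:telescope}, $\|\mathcal M\bxi^\star-\bc^\star\|_\infty\le6\epsilon$, and $\|\mathcal M\bxi\|_\infty\le C$ for every basis jet $\bxi$.

For each of the $D+1$ jets, $\bxi-\cJ\mathcal M\bxi=\cJ\bc^{(K)}$ has $\ell_1$ norm at most $2\pi D\epsilon^K$, by \eqref{eq:riesz}. This is at most $\frac12$ for $C_1$ large. Hence $\cJ\mathcal M$ is invertible, and its inverse has $\ell_1$ operator norm at most two. In particular $\cJ\cB^*$ is onto, which gives the first hypothesis of Proposition~\ref{prop:cert}.

Let $\bxi'=(\cJ\mathcal M)^{-1}\bxi^\star$ and $\bc=\mathcal M\bxi'$. Then $\bc$ lies in the range of $\cB^*$ and $\cJ\bc=\bxi^\star$. Since $\|\bxi'-\bxi^\star\|_1\le4\pi D\epsilon^K$, for $C_1$ large we have
\[
\|\bc-\bc^\star\|_\infty\le6\epsilon+CD\epsilon^K\le\epsilon_0 .
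\]
Lemma~\ref{lem:peak} gives \eqref{eq:cert}, and Proposition~\ref{prop:cert} proves Theorem~\ref{th:main}. \qed

\section{Summary and Discussion}\label{sec:summary}

Antennas and pulses help SoMAN by spreading the scene over resolution cells, and the number of subcarriers must match the load $Js$ of the fullest cell. Targets are spread over $PN_R$ cells. Paths are spread over only $N_R$ cells, because every pulse brings a new unknown message. Emitters in different cells reuse the same subcarriers, and silent emitters affect only $\Lambda$.

Theorem~\ref{th:main} also applies to arbitrary fixed nonzero antenna gains and phases, by using it on each antenna separately with $N_R=1$ and a union bound. The scene must then be separated without the DoA coordinate, and $s$ must be counted with a single DoA cell. Whether the full benefit of the array survives unknown gains is open.

We have not computed $\Delta$ or $C_0$, and the exponent $24$ is not optimized. Corollary~\ref{cor:sharp} is thus a statement about orders of growth. For smaller $J$, a factor of at most $\Lambda$ remains between the scene-by-scene bounds for unit-modulus codes. Like the main theorem of \cite{jacome}, our results concern noiseless data and the atomic norm program itself, rather than a particular semidefinite relaxation.

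\end{document}
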